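# The Approximation Frontier of Privacy–Utility Data Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how well training-data minimization can be approximated when utility is submodular and privacy risk is supermodular with curvature $\gamma$. For utility resolution $\delta$, Guo, Liu, Fan and Jin proved the ratio $(\ln(1/\delta)+1/\delta)/(1-\gamma)$. We give a deterministic polynomial-time algorithm that, for any $\sigma\in(0,1)$, leaves less than a $\sigma$ fraction of the utility gap open, at a privacy cost of at most
$$\max\Big\{1,\ \frac{\ln(1/\sigma)-\gamma(1-\sigma)}{1-\gamma}\Big\}$$
times the optimum. With $\sigma=\delta$, it meets the utility constraint exactly. For every fixed $\gamma$ and $\sigma$ the tradeoff is optimal, both for polynomially many value queries and, unless P = NP, for explicit instances. The main idea is a *blended price*, which charges an operation partly for the risk that it may cause later. Under a hard privacy budget, the optimal utility fraction turns out to be asymptotic to $\sqrt{2(1-\gamma)}$ as $\gamma\to1$. The best previous guarantee was $1-e^{-(1-\gamma)}$, with a budget violation.

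## 1 INTRODUCTION

Data minimization asks for the least revealing training set that still supports a learning task. The TRIM framework of Guo et al. [7] builds one from a suppressed dataset. It repeatedly applies the retention operation with the best ratio of utility gain to added risk. Their main guarantee [7, Theorem 5] is the approximation ratio
$$\frac{\ln(1/\delta)+1/\delta}{1-\gamma}.\tag{1}$$

The term $1/\delta$ can be removed by classical means. Wolsey's algorithm [16], run on an additive upper bound for the risk, has ratio $H_d/(1-\gamma)$. Here $d\le1/\delta$ is the largest gain of one operation in units of $\delta$, and $H_d=\sum_{j\le d}1/j$. We therefore measure progress against that bound and against the recent analysis of Srivastava and Teng [13]. All these analyses pay the factor $1/(1-\gamma)$ at every step. The ratio-marginal rule itself ignores how a choice raises later costs.

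**Example 1:** Three patient groups must be covered. Operation $a$ covers all three and has risk 7. Operations $b_1,b_2,b_3$ cover one group each and have risks 2, 7 and 14. Risks add, except that retaining both $a$ and $b_1$ costs 8 more.

The ratio-marginal rule starts with $b_1$, which raises the marginal risk of $a$ to 15. It then takes $b_2$ and $b_3$, for a total of 23. The optimum is 7. □

How much of the loss due to curvature can any efficient algorithm avoid? The answer is given by
$$\rho(\gamma,\sigma):=\frac{\ln(1/\sigma)-\gamma(1-\sigma)}{1-\gamma}.$$

**Contributions & Organization.** After fixing the model in Section 3, we prove the following.

*(1) Blended prices (Section 4).* One greedy pass meets the utility constraint with ratio $\big(H_d-\frac{\gamma H_d}{1+H_d}\big)/(1-\gamma)$. This is below $H_d/(1-\gamma)$ for every $\gamma>0$.

*(2) The frontier (Section 5).* Our main result, Theorem 4, attains ratio $\max\{1,\rho(\gamma,\sigma)\}$ with relative shortfall below $\sigma$. It needs no resolution assumption. At $\sigma=\delta$, it replaces the term $+1/\delta$ in (1) by $-\gamma(1-\delta)$.

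*(3) Hard budgets (Section 5).* Without exceeding a privacy budget, one can obtain a fraction of the best utility arbitrarily close to a constant $\alpha_\gamma\ge1-e^{-\sqrt{1-\gamma}}$.

*(4) Lower bounds (Section 6).* Neither the frontier nor $\alpha_\gamma$ can be improved. For exact feasibility, the leading term $\ln(1/\delta)/(1-\gamma)$ is optimal.

Section 2 reviews earlier work and Section 7 concludes. Complete proofs are in the appendices.

## 2 BACKGROUND AND RELATED WORK

This section fixes terminology and compares the known guarantees.

**Key concepts.** For a set function $\varphi$, write $\varphi(A\mid S)=\varphi(A\cup S)-\varphi(S)$, and abbreviate $\{o\}$ to $o$. The function is *submodular* if $\varphi(o\mid S)\ge\varphi(o\mid T)$ whenever $S\subseteq T$ and $o\notin T$. It is *supermodular* if the reverse inequality holds. A *value query* returns $\varphi(S)$ for a chosen $S$. Arithmetic operations have unit cost.

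**Related work.** Table 1 lists the closest results.

**Table 1: Guarantees for curvature $\gamma$.**

| Requirement | Earlier work | This paper |
|---|---|---|
| Exact utility, in terms of $\delta$ | (1) [7]; $H_{1/\delta}/(1-\gamma)$ via [16] | $\max\{1,\rho(\gamma,\delta)\}$ |
| Exact utility, in terms of $d$ | $H_d/(1-\gamma)$ via [16] | $\big(H_d-\frac{\gamma H_d}{1+H_d}\big)/(1-\gamma)$ |
| Shortfall $\sigma$ | $\ln(1/\sigma)/(1-\gamma)$, plus overshoot [13] | $\max\{1,\rho(\gamma,\sigma)\}$, optimal |
| Budget (utility fraction) | $1-e^{-(1-\gamma)}$, budget may be exceeded [13] | $\alpha_\gamma-\eta$ for any $\eta>0$, optimal |

*Additive and submodular costs.* Wolsey [16] proved the ratio $H_d$ for submodular cover with additive costs. For such costs, the optimal tradeoff with shortfall $\sigma$ is governed by $\ln(1/\sigma)$; see Feldman and Kuhnle [6]. Submodular costs are treated by Iyer and Bilmes [9].

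*Supermodular costs.* Srivastava and Teng [13] show that the ratio-marginal rule recovers a $1-e^{-\beta(1-\gamma)}$ fraction of the best utility once it has spent $\beta$ times the budget. They also derive a bicriteria guarantee for the covering problem. Some of their results allow a weaker notion of curvature or exploit the curvature of the utility; we do not treat those variants. Their tightness example concerns one greedy algorithm. In contrast, we determine the threshold for all efficient algorithms, under the curvature used in [7].

*Techniques.* Several ingredients come from earlier work.

1. Splitting a function of bounded curvature into additive and submodular parts, for both algorithms and hardness, follows Sviridenko, Vondrák and Ward [15].
2. Weighting the two parts by a factor that changes over time is the distortion method of Feldman [5] and Harshaw et al. [8]. Chen and Crawford [1] study regularized covering, and Nikolakaki et al. [12] use a fixed weight.
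3. Partial enumeration comes from [10, 14], harmonic charging from [16], and hidden-set lower bounds from [11].

Here the distortion acts inside the cost of a ratio rule and is driven by the remaining utility gap. This controls utility and risk separately, rather than only their difference.

## 3 THE RETENTION PROBLEM

This section states the assumptions (Section 3.1) and the problem (Section 3.2).

### 3.1 Utility and Risk

As in the analysis of [7], let $E$ be a set of $n$ retention operations. Each $S\subseteq E$ determines a dataset $\mathcal D(S)$, and $\mathcal D_0=\mathcal D(\emptyset)$ is the suppressed dataset. For the original dataset $\mathcal D$, utility $U$ and tolerance $\epsilon$, the initial gap is $Q=U(\mathcal D)-\epsilon-U(\mathcal D_0)$. We assume $Q>0$ and put
$$f(S)=\min\{Q,\ U(\mathcal D(S))-U(\mathcal D_0)\},\qquad c(S)=\mathsf{leak}(\mathcal D(S))-\mathsf{leak}(\mathcal D_0).$$
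The *gap* of $S$ is $r(S)=Q-f(S)$, and $S$ is *feasible* if $r(S)=0$.

We adopt the structural hypotheses of [7, Appendix F]. Capping the utility at $Q$ preserves them.

- **(P1)** $f$ is monotone submodular, $c$ is monotone supermodular, and $E$ is feasible.
- **(P2)** For some $\gamma\in[0,1)$, we have $c(o\mid S)\ge(1-\gamma)\,c(o\mid T)$ whenever $S\subseteq T$ and $o\notin T$.

These two hold throughout. The next is used only where stated.

- **(P3)** $Q\le1$, and all values of $f$ are integer multiples of some $\delta\in(0,1)$. We then set $d=\max_o f(o)/\delta$.

Our results concern this set-function model, with exact access to $f$ and $c$. We do not address estimation error, or whether a particular risk score satisfies (P1) and (P2).

### 3.2 Problem Statement

- *Input:* $E$, $f$, $c$, $Q$, and a permitted shortfall $\sigma\in[0,1)$.
- *Output:* A set $S$ with $r(S)\le\sigma Q$.
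- *Objective:* Make $c(S)$ small relative to $\mathrm{OPT}=\min\{c(T):r(T)=0\}$.

The case $\sigma=0$ is the problem of [7].

**Hierarchies.** The proof in [7] also assumes that all unused optimal operations are available in each round. Attribute refinements, however, must be applied level by level. To model this, partition $E$ into chains and call a union of chain prefixes *admissible*. In a *chain instance*, $f$ and $c$ are defined only on admissible sets. The marginal inequalities are required only for operations applicable to both sets.

**Proposition 1:** *Every chain instance reduces to an unrestricted instance with the same $n$, $Q$, $\gamma$ and $\mathrm{OPT}$. Solutions map back with equal utility and no greater cost.* □

**Proof sketch:** Treat each prefix as one operation, and overcharge prefixes that overlap (Appendix A). □

Our covering guarantees thus extend to hierarchies, with $d$ measuring the utility of a whole chain.

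## 4 BLENDED-PRICE SELECTION

This section introduces the selection rule and analyzes its simplest use.

**Ceilings and discounts.** The *ceiling* of $o$ is its largest marginal risk, $u_o=c(o\mid E\setminus\{o\})$. Put $u(S)=\sum_{o\in S}u_o$, and call $g=u-c$ the *discount*. By (P1) and (P2), $g$ is monotone submodular, $g(\emptyset)=0$, and
$$0\le g(o\mid S)\le\gamma u_o.\tag{2}$$
In particular $(1-\gamma)u\le c\le u$, which explains the baseline $H_d/(1-\gamma)$.

**Prices.** For $\lambda\in[0,1]$, define
$$p_\lambda(o\mid S)=u_o-\lambda g(o\mid S),\qquad \Phi_\lambda(S)=u(S)-\lambda g(S).$$
For $o\notin S$, the price equals $\lambda c(o\mid S)+(1-\lambda)u_o$. A *$\lambda$-step* adds an operation minimizing $p_\lambda(o\mid S)/f(o\mid S)$ among those with $f(o\mid S)>0$. The rule of TRIM is the case $\lambda=1$, and Wolsey's rule on ceilings is the case $\lambda=0$.

**Properties.** If the current set has made the optimal operations expensive, then it has itself collected a large discount. The next lemma makes this precise.

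**Lemma 2:** *Let $S^*$ be feasible, $u^*=u(S^*)$ and $g^*=g(S^*)$.*

*(a) For all $S$ and $\lambda\in[0,1]$, $\ \sum_{o\in S^*}p_\lambda(o\mid S)\le u^*-\lambda g^*+\lambda g(S)$.*

*(b) Let a $\lambda$-step take $S$ to $S'$, and let $x=1-r(S')/r(S)$. If $\lambda'\ge(1+x)\lambda$, then*
$$\Phi_{\lambda'}(S')-\Phi_\lambda(S)\le x\,(u^*-\lambda g^*).$$

*(c) If $a\ge b\ge0$, then $0\le au^*-bg^*\le\frac{a-\gamma b}{1-\gamma}\,c(S^*)$.* □

**Proof sketch:** Submodularity of $g$ gives (a). In (b), raising the weight cancels the term $\lambda g(S)$. Part (c) follows from (2) (Appendix B). □

A fixed weight already improves on the baseline.

**Theorem 3:** *Assume (P3) and let $\lambda=1/(1+H_d)$. Repeated $\lambda$-steps from $\emptyset$ reach, with $O(n^2)$ queries, a feasible set $S$ with*
$$c(S)\le\frac{1}{1-\gamma}\Big(H_d-\frac{\gamma H_d}{1+H_d}\Big)\mathrm{OPT}.\qquad\square$$

**Proof sketch:** Prices only rise, so harmonic charging applies to the final prices of the optimal operations. The chosen $\lambda$ turns the resulting inequality into a bound on $c(S)$ (Appendix C). □

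In Example 1 we have $\lambda=6/17$. Operation $a$ is priced at about 4.06 per group and each $b_i$ at 7 or more, so the rule finds the optimum.

## 5 REACHING THE FRONTIER

This section lets the weight grow as the gap closes.

**Overview.** Lemma 2(b) suggests keeping $\lambda$ inversely proportional to the gap. While $\lambda$ is small, the analysis tolerates steps of any size. Near the end, large steps cause a loss. Algorithm 1 therefore pauses within a constant factor of the target gap and guesses the most useful remaining optimal operations.

**Algorithm 1: Frontier search.**

*Input:* An instance and $\sigma\in(0,1)$. *Output:* A set with gap below $\sigma Q$.

1. Set $S\leftarrow\emptyset$ and $s\leftarrow\sigma$.
2. If $\sigma<1/10$:
   - While $r(S)>10\sigma Q$, apply to $S$ a $\lambda$-step with $\lambda=\sigma Q/r(S)$.
   - Set $s\leftarrow\min\{1/3,\ \sigma Q/r(S)\}$, taking $s=1/3$ if $r(S)=0$.
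3. Set $k\leftarrow\lceil2/s\rceil$.
4. For each $Y\subseteq E\setminus S$ with $|Y|\le k$, record $Z=S\cup Y$. If $|Y|=k$ and $r(Z)>0$, also run the following *sweep*:
   - Set $\Delta\leftarrow f(Y\mid S)/k$, $\ \tau\leftarrow s\,r(Z)$ and $T\leftarrow Z$.
   - Allow only the pool $P=\{o\notin Z: f(o\mid Z)\le\Delta\}$.
   - While $r(T)\ge\tau+2\Delta$, apply to $T$ a $\lambda$-step with $\lambda=(\tau+\Delta)/r(T)$. Abandon the sweep if no step exists.
   - Record $T$.
5. Return the cheapest recorded set with gap below $\sigma Q$.

The algorithm needs neither $\gamma$ nor $\mathrm{OPT}$. Since $s\ge1/10$, we always have $k\le20$.

**Theorem 4:** *For all $\gamma\in[0,1)$ and $\sigma\in(0,1)$, Algorithm 1 runs in polynomial time and returns a set $T$ with*
$$r(T)<\sigma Q\qquad\text{and}\qquad c(T)\le\max\{1,\rho(\gamma,\sigma)\}\cdot\mathrm{OPT}.$$
*It makes $O(n^{k+2})$ queries, where $k\le20$. Under (P3), the choice $\sigma=\delta$ gives a feasible set with ratio*
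$$\max\Big\{1,\ \frac{\ln(1/\delta)-\gamma(1-\delta)}{1-\gamma}\Big\}.\qquad\square$$

**Proof sketch:** In line 2, the quantity $\Phi_\lambda(S)+u^*\ln(1/\lambda)-(1-\lambda)g^*$ never increases. For the right guess $Y$, the sweep obeys the corresponding cost bound but stops up to $2\Delta$ early. The utility of $Y$ makes up this deficit (Appendix D). □

**Hard budgets.** Now leave $f$ uncapped, and maximize it subject to $c(S)\le B$. Let $L_\gamma\in(0,1]$ be the unique solution of $(1-L)e^{L}=\gamma$, and put $\alpha_\gamma=1-e^{-L_\gamma}$.

**Corollary 5:** *For every fixed $\eta>0$, a deterministic polynomial-time algorithm, given $\gamma$ and $B$, finds a set of cost at most $B$ with utility at least $(\alpha_\gamma-\eta)\max\{f(S):c(S)\le B\}$. Moreover, $\alpha_\gamma\ge1-e^{-\sqrt{1-\gamma}}$, and $\alpha_\gamma\sim\sqrt{2(1-\gamma)}$ as $\gamma\to1$.* □

**Proof sketch:** Guess the best utility and apply Theorem 4 at the shortfall for which $\rho=1$ (Appendix E). □

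**Table 2: Guaranteed utility fraction under a budget.**

| $\gamma$ | 0 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $1-e^{-(1-\gamma)}$ [13] | 0.632 | 0.393 | 0.095 | 0.010 |
| $\alpha_\gamma$ | 0.632 | 0.536 | 0.324 | 0.126 |

A sharper analysis of the ratio-marginal rule could not give this improvement.

**Example 2:** Let $K=2^m$ with $m\ge1$, and let $B=1$. Utility is additive. There are $K$ operations $a_i$ of utility $1/K$ and $m$ operations $b_j$ of utility $2/K$. Let $x$ be the fraction of the $a_i$ in $S$, let $y=\sum_{b_j\in S}2^{j-1}/K$, and set $c(S)=x+y+(K-1)xy$. Then $\gamma=1-1/K$, and the $a_i$ together have utility 1 and cost 1.

After $b_1,\dots,b_{j-1}$ are chosen, $b_j$ has the best ratio among the remaining $b$'s, namely $2^{2-j}$. Each $a_i$ has ratio $1/(1+(K-1)y)<2^{2-j}$. So the rule takes all the $b_j$, after which no $a_i$ fits. Its utility is $2m/K=2(1-\gamma)\log_2\frac1{1-\gamma}$. □

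## 6 LOWER BOUNDS

This section shows that Theorem 4 and Corollary 5 are optimal.

**Theorem 6:** *Fix $\gamma\in[0,1)$, $\sigma\in(0,1)$ and $\eta>0$. Given an instance and a positive number $B\ge\mathrm{OPT}$, consider finding $S$ with $r(S)\le\sigma Q$ and $c(S)\le(\rho(\gamma,\sigma)-\eta)B$.*

*(a) Every randomized algorithm with polynomially many value queries has worst-case success probability $O(1/n)$.*

*(b) The task is NP-hard when $f$ and $c$ are given by an explicit set system.* □

**Proof sketch:** Use the risk $c(S)=|S|/k-\gamma f(S)$, where about $k$ hidden operations have utility about 1. Their cost is about $1-\gamma$. Without them, reaching utility $1-\sigma$ takes about $k\ln(1/\sigma)$ operations (Appendix F). □

An instance with one operation rules out ratios below 1. Hence $\max\{1,\rho(\gamma,\sigma)\}$ is the exact threshold. Also, $\rho(\gamma,\sigma)>1$ whenever $1-\sigma>\alpha_\gamma$. So Theorem 6 excludes every constant utility fraction above $\alpha_\gamma$ under a hard budget.

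For exact feasibility, further progress is tied to the additive case.

**Proposition 7:** *Fix $\gamma\in[0,1)$ and $\eta>0$. A polynomial-time $R$-approximation for $\sigma=0$ and curvature $\gamma$ yields one with ratio $(1+\eta)((1-\gamma)R+\gamma)$ for the same utilities with additive costs. In particular, under (P3) with $\delta$ part of the input, ratio $(1-\eta)\ln(1/\delta)/(1-\gamma)$ is NP-hard.* □

**Proof sketch:** Discount an additive cost by the factor $1-\gamma$ up to a guess of its optimum (Appendix G). □

Thus, for exact feasibility, only lower-order gains over $H_{1/\delta}/(1-\gamma)$ are possible. Lowering the ratio of Theorem 3 by more than $\gamma/((1-\gamma)(1+H_d))$ would improve Wolsey's $H_d$ for additive costs.

## 7 CONCLUSION

Blended prices give (1) better guarantees for exact data minimization, (2) the optimal tradeoff between risk and utility shortfall for every curvature, and (3) the optimal utility fraction under a hard privacy budget.

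Algorithm 1 is polynomial but far from practical, whereas Theorem 3 needs a single greedy pass. It remains open (a) whether the frontier can be reached with $O(n^2)$ queries, and (b) what the best lower-order term is for exact feasibility.

## A PROOF OF PROPOSITION 1

**Proof:** We construct the new instance and then check its properties.

*(1) Construction.* Let $\mathrm{pre}(o)$ be the set of predecessors of $o$ in its chain. The largest set to which $o$ applies consists of $\mathrm{pre}(o)$ and all other chains. Let $u_o$ be the marginal risk of $o$ there. On admissible sets, $g=u-c$ has nonincreasing marginals and satisfies (2).

The new operations are the $n$ nonempty prefixes. For a family $\mathcal P$ of prefixes with union $S$, set
$$f'(\mathcal P)=f(S),\qquad g'(\mathcal P)=g(S),\qquad c'(\mathcal P)=\sum_{\pi\in\mathcal P}u(\pi)-g'(\mathcal P).$$

*(2) Structure.* For a prefix $\pi$,
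$$f'(\pi\mid\mathcal P)=\sum_{o\in\pi\setminus S}f(o\mid S\cup\mathrm{pre}(o)).$$
Enlarging $\mathcal P$ removes some of these nonnegative terms and does not increase the others. So $f'$ is monotone submodular. The same argument applies to $g'$ and gives $0\le g'(\pi\mid\mathcal P)\le\gamma u(\pi)$. Hence $c'$ is supermodular, and the marginals of $\pi$ lie in $[(1-\gamma)u(\pi),u(\pi)]$. This proves (P1) and (P2).

*(3) Costs.* We have $c'(\mathcal P)\ge c(S)$, with equality when $\mathcal P$ has at most one prefix per chain. Every admissible set has such a representation, so the optima agree. □

## B PROOF OF LEMMA 2

**Proof:** *(a)* Since $g$ is monotone submodular,
$$\sum_{o\in S^*}g(o\mid S)\ge g(S^*\mid S)\ge g^*-g(S).$$
Substituting into the definition of the price gives the claim.

*(b)* Let $\theta\ge0$ be the price per unit gain of the selected operation. Then $\theta f(o\mid S)\le p_\lambda(o\mid S)$ for every $o$, including those with zero gain. Submodularity gives $\sum_{o\in S^*}f(o\mid S)\ge r(S)$. By (a),
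$$\theta\,r(S)\le u^*-\lambda g^*+\lambda g(S).$$
The selected operation has price $x\theta r(S)$. Therefore
$$\Phi_{\lambda'}(S')-\Phi_\lambda(S)=x\theta r(S)-(\lambda'-\lambda)g(S')\le x\theta r(S)-x\lambda g(S)\le x(u^*-\lambda g^*).$$

*(c)* Write $au^*-bg^*=(a-b)u^*+b\,c(S^*)$, and use $u^*\le c(S^*)/(1-\gamma)$. □

*Conditioning.* The proof uses only (2), the identity $c=u-g$, and the fact that $f$ and $g$ are monotone submodular and vanish at $\emptyset$. These facts persist if we replace $f,g,c$ by $f(\cdot\mid Z),g(\cdot\mid Z),c(\cdot\mid Z)$ on a pool $P\subseteq E\setminus Z$, keeping the same ceilings. So the lemma applies to that instance, with target $r(Z)$, whenever $P$ contains a set that closes the gap.

## C PROOF OF THEOREM 3

**Proof:** The proof has three steps. Measure utility in units of $\delta$, and let $S^*$ be optimal.

*(1) Rising ratios.* Let $\emptyset=S_0,\dots,S_m=S$ be the sets visited. By submodularity, a step exists whenever the gap is positive. Thus $m\le n$ and $r(S_m)=0$, and each step takes $O(n)$ queries.

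Put $r_t=r(S_t)$. Let $\theta_t$ be the price per unit gain at step $t$, with $\theta_0=0$. As the set grows, prices do not fall and gains do not rise. Hence $\theta_t$ is nondecreasing. The prices paid sum to $\Phi_\lambda(S)$, so summation by parts gives
$$\Phi_\lambda(S)=\sum_{t=1}^m(\theta_t-\theta_{t-1})r_{t-1}\le\sum_{o\in S^*}\sum_{t=1}^m(\theta_t-\theta_{t-1})f(o\mid S_{t-1}).$$

*(2) Harmonic charging.* Fix $o\in S^*$ and put $a_t=f(o\mid S_t)$. These are nonincreasing integers with $a_0\le d$ and $a_m=0$. The selection rule gives
$$\theta_ta_{t-1}\le p_\lambda(o\mid S_{t-1})\le p_\lambda(o\mid S).$$
The inner sum in Step (1) is therefore
$$\sum_t\theta_t(a_{t-1}-a_t)\le p_\lambda(o\mid S)\sum_{t:\,a_{t-1}>0}\frac{a_{t-1}-a_t}{a_{t-1}}\le H_d\,p_\lambda(o\mid S).$$

*(3) The final bound.* Lemma 2(a) now yields
$$u(S)-\lambda g(S)\le H_d\big(u^*-\lambda g^*+\lambda g(S)\big).$$
Since $\lambda(1+H_d)=1$, this rearranges to $c(S)\le H_du^*-\lambda H_dg^*$. Lemma 2(c) finishes the proof. □

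## D PROOF OF THEOREM 4

**Proof:** The proof has five steps. We identify a good guess, bound its sweep, settle the cases of large and small $\sigma$, and count queries.

Let $S^*$ be optimal, with $u^*=u(S^*)$ and $g^*=g(S^*)$. Let $S$ and $s$ have their values at line 3. In both cases of the algorithm, $1/10\le s<1$ and $s\,r(S)\le\sigma Q$.

*(1) The good guess.* Order $S^*\setminus S$ greedily: each operation has the largest utility gain given $S$ and the operations before it. Let $Y$ consist of the first $\min\{k,|S^*\setminus S|\}$ operations. Put
$$Z=S\cup Y,\qquad A=S^*\setminus Z,\qquad \bar u=u(A),\qquad \bar g=g(A\mid Z).$$
We claim that some recorded set $T$ satisfies
$$r(T)<\sigma Q,\qquad c(T)\le c(Z)+\bar u\ln(1/s)-(1-s)\bar g.\tag{3}$$
Since $\ln(1/s)\ge1-s$ and $\bar u\ge\bar g$, the cost bound holds for $T=Z$. This proves the claim if $r(Z)=0$.

Suppose $r(Z)>0$. Then $|Y|=k$, and $\Delta>0$ because the first greedy gain is positive. For $o\in A$, the gain $f(o\mid Z)$ is at most each of the $k$ greedy gains, and so at most their average $\Delta$. Thus $A\subseteq P$. As $Z\cup A$ is feasible, the sweep is not abandoned. Its output satisfies
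$$r(T)<s\,r(Z)+2\Delta=s\,r(S)-sk\Delta+2\Delta\le s\,r(S)\le\sigma Q.$$

*(2) Cost of the sweep.* If the sweep takes no step, then $T=Z$ and (3) holds. Otherwise let $r(Z)=r_0>\dots>r_m$ be its gaps. A step starts from a gap of at least $\tau+2\Delta$ and gains at most $\Delta$. So $r_i\ge\tau+\Delta$ for every $i\le m$, and
$$\lambda_i:=(\tau+\Delta)/r_i\le1.$$
With $x_i=1-r_{i+1}/r_i$, we have $\lambda_{i+1}=\lambda_i/(1-x_i)\ge(1+x_i)\lambda_i$.

Apply Lemma 2(b) to the instance conditioned on $Z$, with feasible set $A$, and sum over the steps. Since $\lambda_m\le1$,
$$c(T\mid Z)\le u(T\setminus Z)-\lambda_mg(T\mid Z)\le\sum_{i<m}\frac{r_i-r_{i+1}}{r_i}\,(\bar u-\lambda_i\bar g).$$
For $v\in[r_{i+1},r_i]$ we have $v\ge\tau$ and $r_i\le v+\Delta$. Hence $\lambda_i\ge(\tau+\Delta)/(v+\Delta)\ge\tau/v$. As $\bar u-\lambda_i\bar g\ge0$, it follows that
$$\frac{\bar u-\lambda_i\bar g}{r_i}\le\frac{\bar u}{v}-\frac{\tau\bar g}{v^2}.$$
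The right side is nonnegative for all $v\ge\tau$. Using $\tau=sr_0$, we obtain
$$c(T\mid Z)\le\int_\tau^{r_0}\Big(\frac{\bar u}{v}-\frac{\tau\bar g}{v^2}\Big)dv=\bar u\ln(1/s)-(1-s)\bar g.$$
This proves (3).

*(3) The case $\sigma\ge1/10$.* Here $S=\emptyset$, $s=\sigma$ and $Z=Y$. By (3) and the conditioned Lemma 2(c),
$$c(T)\le c(Y)+\rho(\gamma,\sigma)\,c(A\mid Y)\le\max\{1,\rho(\gamma,\sigma)\}\,c(S^*).$$

*(4) The case $\sigma<1/10$.* Define
$$V(X,\lambda)=\Phi_\lambda(X)+u^*\ln(1/\lambda)-(1-\lambda)g^*.$$
We show that $c(T)\le V(S,s)\le V(\emptyset,\sigma)$.

Since $s\le1/3$, we have $\ln(1/s)\ge1$, and so
$$c(Y\mid S)=u(Y)-g(Y\mid S)\le u(Y)\ln(1/s)-(1-s)g(Y\mid S).$$
Also $u(Y)+\bar u\le u^*$, and $g(Y\mid S)+\bar g=g(S^*\mid S)\ge g^*-g(S)$. Substituting into (3) gives
$$c(T)\le c(S)+u^*\ln(1/s)-(1-s)\big(g^*-g(S)\big)=V(S,s).$$

Next, give each set $X$ visited in line 2 the weight $\sigma Q/r(X)$, except that the last set gets weight $s$. The first weight is $\sigma$. Consider a step that closes a fraction $x$ of the gap and changes the weight from $\lambda$ to $\lambda'$. Then $\lambda<1/10$ and $\lambda'\le1/3$. There are two cases, and in both we use $g^*\le u^*$.

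- *The new weight is not capped.* Then $\lambda=(1-x)\lambda'$, so Lemma 2(b) applies. The change in $V$ is at most
$$x(u^*-\lambda g^*)+u^*\ln(1-x)+(\lambda'-\lambda)g^*=\big(x+\ln(1-x)\big)u^*+x^2\lambda'g^*.$$
This is at most $-x^2u^*/2+x^2u^*/3\le0$.

- *The new weight is capped at $1/3$.* Then $\lambda'\ge2\lambda\ge(1+x)\lambda$, so Lemma 2(b) applies again. Using $x\le1$, the change in $V$ is at most
$$u^*-\lambda g^*+u^*\ln(3\lambda)+(\tfrac13-\lambda)g^*\le\big(\tfrac43-2\lambda+\ln(3\lambda)\big)u^*.$$
The coefficient increases on $(0,1/10]$. At $1/10$ it equals $17/15-\ln(10/3)<0$.

So $V$ never increases. By Lemma 2(c),
$$c(T)\le V(\emptyset,\sigma)=u^*\ln(1/\sigma)-(1-\sigma)g^*\le\rho(\gamma,\sigma)\,\mathrm{OPT}.$$

*(5) Output, complexity and feasibility.* The returned set has gap below $\sigma Q$ and costs no more than $T$. Line 2 and each of the $O(n^k)$ sweeps take at most $n$ steps, with $O(n)$ queries per step.

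Under (P3) with $\sigma=\delta$, the final gap is a nonnegative multiple of $\delta$ and is smaller than $\delta Q\le\delta$. It is therefore zero. □

## E PROOF OF COROLLARY 5

**Proof:** *(1) The threshold.* The function $(1-L)e^L$ decreases strictly from 1 to 0 on $[0,1]$, so $L_\gamma$ is well defined. The equation $\rho(\gamma,e^{-L})=1$ rearranges to $(1-L)e^L=\gamma$. Thus $\rho(\gamma,1-\alpha_\gamma)=1$. Also, $\rho$ is strictly decreasing in $\sigma$, since its derivative is $(\gamma-1/\sigma)/(1-\gamma)$.

*(2) The algorithm.* Let $F$ be the best utility within the budget. Let $F_1$ be the best utility of a single operation within the budget, or 0 if none fits. Monotonicity of $c$ and submodularity of $f$ give $F_1\le F\le nF_1$. If $F_1=0$, return $\emptyset$.

Otherwise, try every target $Q=F_1(1+\eta)^i\le\min\{nF_1,f(E)\}$ with integer $i\ge0$. For each, cap $f$ at $Q$ and run Algorithm 1 with $\sigma=1-\alpha_\gamma$. Return the most useful output of cost at most $B$.

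One target lies in $[F/(1+\eta),F]$, and for it $\mathrm{OPT}\le B$. By Theorem 4, its output has cost at most $B$ and utility at least $\alpha_\gamma F/(1+\eta)\ge(\alpha_\gamma-\eta)F$.

*(3) Estimates.* Expanding the defining equation gives
$$1-\gamma=\sum_{j\ge2}\frac{j-1}{j!}L_\gamma^j.$$
The coefficients sum to 1 and $L_\gamma\le1$, so $L_\gamma^2/2\le1-\gamma\le L_\gamma^2$. The right inequality gives $\alpha_\gamma\ge1-e^{-\sqrt{1-\gamma}}$. The left shows that $L_\gamma\to0$ as $\gamma\to1$. Then $1-\gamma\sim L_\gamma^2/2$ and $\alpha_\gamma\sim L_\gamma$. □

## F PROOF OF THEOREM 6

**Proof:** Step (1) builds the risk function. Steps (2)–(4) prove (a), and Step (5) proves (b).

*(1) The risk function.* Let $f$ be monotone submodular, with $f(\emptyset)=0$ and all gains at most $1/k$. Define
$$c(S)=|S|/k-\gamma f(S).\tag{4}$$
This function is supermodular, and its marginals lie in $[(1-\gamma)/k,1/k]$. So it is monotone and satisfies (P2).

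*(2) A hidden solution.* Suppose the algorithm makes $O(n^h)$ queries, for an integer $h\ge1$. Fix an integer $k\ge2$. For integers $y\ge0$, put
$$\psi(y)=\max\{0,\ (1-1/k)^y-1/k\},\qquad b(y)=\psi(y)-\psi(y+1).$$
The function $\psi$ is convex and nonincreasing, and it vanishes for $y\ge k^2$. Hence $b$ is nonnegative and nonincreasing, with $b(0)=1/k$. Moreover,
$$b(y)\ge\psi(y+1)/k,\tag{5}$$
because $b(y)=(1-1/k)^y/k$ whenever $\psi(y+1)>0$.

Let $Q=\psi(0)$, and let $A\subseteq E$ have size $k+h$. Define
$$z=\max\{0,|S\cap A|-h\},\qquad y=|S|-z,\qquad f_A(S)=Q-(1-z/k)\psi(y).$$
Both $y$ and $z$ are nondecreasing in $S$. The gain of $o\notin S$ is

- $(1-z/k)\,b(y)$, if $o\notin A$;
- $b(y)$, if $o\in A$ and $|S\cap A|<h$;
- $\psi(y)/k$, if $o\in A$ and $|S\cap A|\ge h$.

Each expression lies in $[0,1/k]$ and is nonincreasing in $S$. Passing from the second case to the third raises $y$ by at least one, so by (5) the gain does not increase there either. Thus $f_A$ is monotone submodular.

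Define $c_A$ from $f_A$ by (4). The set $A$ is feasible, and we take
$$B=c_A(A)=1+h/k-\gamma(1-1/k).$$
This number does not depend on the choice of $A$, and it tends to $1-\gamma$ as $k\to\infty$.

*(3) Indistinguishability.* Let $f_0(S)=Q-\psi(|S|)$, and define $c_0$ by (4). The pairs $(f_A,c_A)$ and $(f_0,c_0)$ agree on $S$ if $|S\cap A|\le h$. They also agree if $|S|\ge k^2+k$, since both gaps then vanish.

Choose $A$ uniformly at random. For any fixed $S$, the pairs disagree with probability at most
$$\binom{k^2+k}{h+1}\Big(\frac{k+h}{n}\Big)^{h+1}=O(n^{-h-1}).$$
Fix the algorithm's random bits and run it on $(f_0,c_0)$, stopping it at its query limit. Count its output as one more query. These queries do not depend on $A$. By a union bound, with probability $1-O(1/n)$ the run on $(f_A,c_A)$ is identical and its output has the same values under both pairs.

*(4) The cost gap.* Let $j$ be the least integer with $\psi(j)\le\sigma Q$. Then $(1-1/k)^j\le\sigma+1/k$. By minimality, sets of size $j$ have $f_0\le1-\sigma+1/k$. Since $c_0$ is nondecreasing in $|S|$, every $S$ with $f_0(S)\ge(1-\sigma)Q$ satisfies
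$$c_0(S)\ge\frac{\ln(\sigma+1/k)}{k\ln(1-1/k)}-\gamma(1-\sigma+1/k).$$
As $k\to\infty$, the right side tends to $(1-\gamma)\rho(\gamma,\sigma)$. For a large constant $k$, it therefore exceeds $(\rho(\gamma,\sigma)-\eta)B$.

So the success probability, averaged over $A$ and the random bits, is $O(1/n)$. The same bound then holds for some fixed $A$, which proves (a).

*(5) NP-hardness.* We use the following extension of Feige's theorem [4], proved in [3, Proposition 3.2].

> Fix $M>1$ and $0<\xi<1/e$. The input is an integer $k$ and a set system in which every set covers a $1/k$ fraction of the universe. Let $f(S)$ be the fraction covered by a subfamily $S$. It is NP-hard to distinguish two cases: (i) some $k$ sets have $f=1$; (ii) every $S$ of size $\beta k$ with $\beta\le M$ has $f(S)\le1-e^{-\beta}+\xi$.

Take $M=2+\ln(1/\sigma)$ and $\xi<1-\sigma$. We may assume that the whole family covers the universe, since otherwise (i) fails. Set $Q=1$ and $B=1-\gamma$, and define $c$ by (4). In case (i), $\mathrm{OPT}\le B$.

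In case (ii), let $f(S)\ge1-\sigma$ and $\beta=|S|/k$. If $\beta>M$, then $c(S)>M-1>(1-\gamma)\rho(\gamma,\sigma)$. Otherwise $\beta\ge\ln(1/(\sigma+\xi))$. The function $\beta-\gamma(1-e^{-\beta})$ increases for $\beta\ge0$, so
$$c(S)\ge\ln\frac1{\sigma+\xi}-\gamma(1-\sigma-\xi)-\xi.$$
For a small constant $\xi$, this exceeds $(\rho(\gamma,\sigma)-\eta)B$.

Hence no acceptable output exists in case (ii). Running a solver up to its time bound and checking its output distinguishes the two cases. □

## G PROOF OF PROPOSITION 7

**Proof:** *(1) Reduction.* Let $w$ be a nonnegative additive cost with optimal cover cost $w^*$. For $B\in[w^*,(1+\eta)w^*]$, define
$$c_B(S)=w(S)-\gamma\min\{w(S),B\}.$$
This is a convex function of $w(S)$, so it is supermodular. The marginals of $o$ lie in $[(1-\gamma)w_o,w_o]$, so it is monotone and satisfies (P2). Its optimum is at most $(1-\gamma)B$. An $R$-approximate cover $S$ therefore satisfies
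$$w(S)\le c_B(S)+\gamma B\le\big((1-\gamma)R+\gamma\big)B.$$

If $o$ is the heaviest operation of an optimal cover, then $w_o\le w^*\le nw_o$. So it suffices to try $B=w_o(1+\eta)^i$ for all $o\in E$ and $0\le i\le\lceil\log_{1+\eta}n\rceil$, and to keep the lightest cover found.

*(2) Hardness.* Dinur and Steurer [2] proved that, for every fixed $\xi>0$, approximating Set Cover on $N$ elements within $(1-\xi)\ln N$ is NP-hard. Set Cover satisfies (P3) with $Q=1$ and $\delta=1/N$.

Suppose $R=(1-\eta)\ln N/(1-\gamma)$ were attainable, with $\eta<1$. Step (1) would give the Set Cover ratio $(1-\eta^2)\ln N+2$. For large $N$ this is below $(1-\eta^2/2)\ln N$, and instances with bounded $N$ can be solved exactly. Hence P = NP. □
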